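# Sharp Rates for the Almost Sure Convergence of Optimal Transportation Plans

Claude

*Autonomous unpublished manuscript*

Let $P_n\to P$ and $Q_n\to Q$ weakly in $\mathbb R^p$, with $P$ absolutely continuous. The corresponding quadratic optimal transportation plans are known to converge almost surely along every almost surely convergent representation $X_n\to X$ of the first marginals. We prove that, if $P$ and $Q$ have bounded supports, the error is almost surely $O(\|X_n-X\|+\delta_n^{1/(p+2)})$, where $\delta_n$ is the bounded Lipschitz distance between the marginals and their limits. Nothing is assumed about the density of $P$ or the regularity of the optimal map. For $p\ge3$ this rate is optimal: any prescribed faster rate fails for a Baire-generic pair $(P,Q)$, even with $P_n=P$. Slower rates are obtained for unbounded supports under moment conditions.

*AMS subject classifications:* 49Q22, 60B10, 60F15.

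*Key words and phrases:* optimal transportation plans, almost sure convergence, rate of convergence, bounded Lipschitz distance, Baire category, consistency.

## 1. INTRODUCTION

Let $P$ and $Q$ be probability measures on $\mathbb R^p$. The quadratic mass-transportation problem asks for a pair $(X,Y)$ of random vectors (r.v.'s) with laws $P$ and $Q$ which minimizes $E\|X-Y\|^2$. When second moments are finite, a pair is a solution if and only if $Y\in\partial\varphi(X)$ almost surely (a.s.) for some proper lower semicontinuous convex function $\varphi$ [17]. This condition makes sense without moments, and we take it as the definition of an *optimal transportation plan* (o.t.p.). If $P$ is absolutely continuous, then $Y=H(X)$ for an essentially unique map $H=\nabla\varphi$ [13].

Suppose that $(X_n,Y_n)$ is an o.t.p. between $P_n$ and $Q_n$, that these laws converge weakly to $P$ and $Q$, that $P$ is absolutely continuous, and that $X_n\to X$ a.s. Cuesta-Albertos, Matrán and Tuero-Díaz [3, Theorem 3.4] proved that $Y_n\to H(X)$ a.s., for plans induced by maps and laws with finite second moments. Heinich and Lootgieter [10] treated $P_n=P$ without moments. Segers [18] obtained graphical convergence on the interior of the support of $P$, also without moments. These results give no rate.

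Most quantitative results concern integrated errors, and they restrict either the map or the source. A Lipschitz map is assumed in [8], and a density bounded above and below on a convex body in [4]. For compactly supported laws and a bounded source density, Mérigot [15] found the sharp exponent $1/4$ for the $L^2$ error in terms of the Wasserstein distance $W_1$. Cazelles, Pauwels and Portales [2] and Ford [5] allow both marginals to vary, the latter under a uniform upper bound on the mass of balls. For uniform sources on convex bodies and bounded targets, the sharp exponent in terms of $W_2$ is $1/3$ [16]. For general densities, Letrouit [12] showed that uniform Hölder bounds in $L^2$ can fail altogether. Local rates for empirical maps, under structural assumptions, appear in [7].

We show that the almost sure convergence has a rate which is valid for *every* density. Let $\beta$ be the bounded Lipschitz distance and $\delta_n=\beta(P_n,P)+\beta(Q_n,Q)$. If $P$ and $Q$ have bounded supports, then (Theorem 3.4)

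$$\|Y_n-H(X)\|=O\big(\|X_n-X\|+\delta_n^{1/(p+2)}\big)\qquad\text{a.s.}\tag{1}$$

The implied constant depends on the value of $X$. No support or moment condition is placed on $P_n$ and $Q_n$. If $P$ and $Q$ only have moments of order $q>0$, then (1) holds with exponent $1/(p+2+p/q)$. In particular, the hypotheses of [3] already imply a rate, with exponent $2/(3p+4)$.

A local perturbation of the identity map suggests that the right exponent should be $1/(p+1)$ (Example 4.1). Our second main result, Theorem 4.3, shows that for $p\ge3$ this is false: $\delta_n^{1/(p+2)}$ cannot be replaced in (1) by any modulus of smaller order. For $p=1$ the optimal exponent is $1/2$, while for $p=2$ we only prove that it lies in $[1/4,1/3]$. We do not claim optimality of the exponents obtained under moment conditions, nor of (1) within the class of bounded densities.

Some ingredients come from earlier work. The proof of Theorem 3.2 is a quantitative form of the cone argument in [3]. It is related to the $L^\infty$ estimates for monotone maps in [1, 9], where the power $p+2$ also occurs. Lemma 3.1 is a level-set version of the duality gap estimates used in [2, 5, 15]. Level sets of a difference of potentials are familiar from comparison principles (see [11]), and slope truncation is used in [20]. The network in Section 4 combines the sensitivity of optimal maps to small displacements of target atoms, seen in [8, 12], with the row-and-column addressing of crossbar memories.

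Two consequences of (1) concern applications discussed in [3].

### 1.1. *Accuracy of Simulated Plans*

An optimal map can be approximated by optimally matching two samples. For $p\ge3$, bounded supports and an absolutely continuous source, Theorem 5.1 gives an a.s. polynomial rate for this approximation at $P$-almost every point. The density may be unbounded, and its support may have empty interior.

### 1.2. *Almost Sure Constructions with a Rate*

An a.s. convergent representation of the first marginals of a sequence of o.t.p.'s yields one of the whole sequence. Under the hypotheses of (1), the second coordinates converge as fast as the first ones, up to the term $\delta_n^{1/(p+2)}$. For $p\ge3$ this term cannot in general be reduced, even if the first coordinate is held fixed.

## 2. NOTATION AND AUXILIARY RESULTS

We write $\lambda_p$ for Lebesgue measure, $P^a$ for the absolutely continuous part of $P$, and $B(x,r)$ for the open ball. The subdifferential $\partial\varphi$ is identified with its graph, and $\varphi^*$ is the convex conjugate. The joint law $\pi$ of an o.t.p. is also called an o.t.p. A proper lower semicontinuous convex function $\varphi$ with $\pi(\partial\varphi)=1$ is a *potential* for it.

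For $s>0$ put

$$\beta_s(P,P')=\sup\Big\{\Big|\int F\,dP-\int F\,dP'\Big|:\ 0\le F\le1,\ \operatorname{Lip}F\le 1/s\Big\}.$$

The distance $\beta=\beta_1$ metrizes weak convergence. It is at most $E\|X-X'\|$ for any r.v.'s with laws $P$ and $P'$, so $\beta\le W_1\le W_2$. As functions of $s$, $\beta_s$ is nonincreasing and $s\beta_s$ is nondecreasing. Moreover, $\beta_s(P,P')\le \mathrm{TV}(P,P'):=\sup_A|P(A)-P'(A)|$.

When two pairs $(P,Q)$ and $(P',Q')$ are given, we abbreviate

$$D_s=\beta_s(P,P')+\beta_s(Q,Q'),\qquad \tau(R)=P\{\|x\|>R\}+Q\{\|y\|>R\}.$$

The next two propositions can be found in [13] and in [19, Theorem 14.25], respectively. The second is a form of Alexandrov's theorem.

PROPOSITION 2.1. *There is an o.t.p. between any two probability measures $P$ and $Q$. If $P\ll\lambda_p$, it is unique and is induced by the gradient of any of its potentials.*

PROPOSITION 2.2. *Let $\varphi$ be convex. For $\lambda_p$-a.e. $x$ in the interior of $\{\varphi<\infty\}$, $\varphi$ is differentiable at $x$ and there is a matrix $A$ such that*
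$$\sup_{y\in\partial\varphi(z)}\|y-\nabla\varphi(x)-A(z-x)\|=o(\|z-x\|)\qquad\text{as }z\to x.$$

Let $\varphi$ be a potential for an o.t.p. between $P$ and $Q$, and let $H=\nabla\varphi$. We call $x$ *regular* if $\varphi$ is differentiable at $x$ and there are $r\in(0,1]$, $\Lambda\ge1$ and $\kappa>0$ such that:

(R1) if $\|z-x\|\le r$, then $\partial\varphi(z)\neq\emptyset$ and $\|y-H(x)\|\le\Lambda\|z-x\|$ for every $y\in\partial\varphi(z)$;

(R2) if $\|z-x\|=a\in(0,r]$, then $P[B(z,a/4)]\ge\kappa a^p$.

These conditions take the place of the continuity of $H$ and of property $\mathscr C$ in [3].

PROPOSITION 2.3. *$P^a$-almost every point is regular.*

*Proof.* The measure $P$ is concentrated on the convex set $\{\varphi<\infty\}$, whose boundary is $\lambda_p$-null. Hence Proposition 2.2 gives differentiability and (R1) at $P^a$-a.e. point. Condition (R2) holds at each Lebesgue point of the density of $P^a$ at which this density is positive. ∎

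## 3. RATES OF ALMOST SURE CONVERGENCE

The following lemma bounds the mass that one plan can give to pairs which conflict with a single point of another. All four marginals are arbitrary.

LEMMA 3.1. *Let $\pi$ be an o.t.p. between $P$ and $Q$ with potential $\varphi$, and $\pi'$ an o.t.p. between $P'$ and $Q'$ with potential $\varphi'$. Let $y_1\in\partial\varphi(x')$, $y'\in\partial\varphi'(x')$ and $\sigma,R>0$. Assume that*
$$L\ge\max\{R+1,\|x'\|,\|y_1\|,\|y'\|\},\qquad 0<s\le\min\{1,\sigma/(2L)\}.$$
*Then the set*
$$A=\{(z,y):\ \langle y-y_1,z-x'\rangle\le\sigma,\ \ \langle y'-y,z-x'\rangle\ge2\sigma\}$$
*satisfies $\pi(A)\le2D_s+3\tau(R)$.*

*Proof.* Let $K$ be the closed ball of radius $L$ centered at the origin, and define on $\mathbb R^p$

$$u(z)=\sup_{y\in K}\{\langle z,y\rangle-\varphi^*(y)\},\qquad \bar u(y)=\sup_{z\in K}\{\langle z,y\rangle-u(z)\}.$$

Since $\varphi^*$ is bounded below on $K$ and finite at $y_1$, both functions are finite and $L$-Lipschitz. We have $u(z)+\bar u(y)\ge\langle z,y\rangle$ on $K^2$. Equality holds on $\partial\varphi\cap K^2$, because $u\le\varphi$ and $\bar u\le\varphi^*$ on $K$.

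Define $u',\bar u'$ in the same way from $\varphi'$, and put $v=u'-u$ and $w=\bar u-\bar u'$. Then

$$v(z)\ge w(y)\ \text{ on }\partial\varphi\cap K^2,\qquad v(z)\le w(y)\ \text{ on }\partial\varphi'\cap K^2.\tag{2}$$

Let $(z,y)\in\partial\varphi\cap K^2$. The equality cases at $(x',y_1)$, $(z,y)$ and $(x',y')$ give

$$\langle y_1,z-x'\rangle\le u(z)-u(x')\le\langle y,z-x'\rangle,\qquad u'(z)-u'(x')\ge\langle y',z-x'\rangle .$$

If moreover $(z,y)\in A$, it follows that

$$\begin{aligned}v(z)-v(x')&\ge\langle y'-y,z-x'\rangle\ge2\sigma,\\ w(y)-v(x')&\le\bar u(y)+u(x')-\langle x',y\rangle\le\langle y-y_1,z-x'\rangle\le\sigma.\end{aligned}\tag{3}$$

Let $\chi$ equal $0$ on $(-\infty,v(x')+\sigma]$, equal $1$ on $[v(x')+2\sigma,\infty)$, and be affine in between. The functions $F=\chi\circ v$ and $G=\chi\circ w$ take values in $[0,1]$ and are $(1/s)$-Lipschitz. By (2) and (3),

$$\int[F(z)-G(y)]\,d\pi\ge\pi(A)-2\tau(R),$$

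$$\int[F(z)-G(y)]\,d\pi'\le P'(K^c)+Q'(K^c)\le\tau(R)+D_1 .$$

The last inequality uses $L\ge R+1$. The two integrals differ by at most $D_s$, and $D_1\le D_s$. ∎

THEOREM 3.2. *Let $\varphi$ be a potential for an o.t.p. between arbitrary probability measures $P$ and $Q$, and let $x$ be a regular point. There is $c\in(0,1)$ with the following property. Let $0<t\le c$ and $R\ge1/c$, and let $\varphi'$ be a potential for an o.t.p. between any $P'$ and $Q'$ satisfying*

$$D_{t^2/R}+\tau(R)\le c\,t^p.\tag{4}$$

*Then $\|y'-H(x)\|<t$ for every $(x',y')\in\partial\varphi'$ with $\|x'-x\|\le ct$.*

*Proof.* Let $\pi$ denote the first plan. Take $0<t\le r$ and $R\ge1+\|x\|+\|H(x)\|$, and put $a=t/(18\Lambda)$. Suppose that $(x',y')\in\partial\varphi'$ satisfies
$$\|x'-x\|\le a/4,\qquad \rho:=\|y'-H(x)\|\ge t.$$
Put $e=(y'-H(x))/\rho$ and $\sigma=\rho a/8$, and choose $y_1\in\partial\varphi(x')$.

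Let $z\in B(x+ae,a/4)$ and $y\in\partial\varphi(z)$. Then $\langle e,z-x'\rangle\ge a/2$ and $\|z-x'\|\le3a/2$. By (R1), $\|y-H(x)\|\le5\Lambda a/4$ and $\|y-y_1\|\le3\Lambda a/2$. Consequently

$$\langle y-y_1,z-x'\rangle\le\tfrac94\Lambda a^2=\tfrac18ta\le\sigma,\qquad \langle y'-y,z-x'\rangle\ge\tfrac12\rho a-\tfrac{15}8\Lambda a^2\ge2\sigma .$$

By (R2), the set $A$ of Lemma 3.1 therefore has $\pi(A)\ge\kappa a^p$. The lemma applies with $L=R+1+\rho$ and $s=t^2/(864\Lambda R)$, because

$$\frac{\sigma}{2L}=\frac a{16}\cdot\frac{\rho}{R+1+\rho}\ge\frac a{16}\cdot\frac t{3R}=s .$$

Since $D_s\le864\Lambda D_{t^2/R}$, we obtain

$$\kappa(18\Lambda)^{-p}\,t^p\le1728\Lambda\,D_{t^2/R}+3\tau(R).$$

For $c$ small enough, the hypotheses of the theorem imply the above restrictions on $t$, $R$ and $x'$, and the last inequality contradicts (4). ∎

COROLLARY 3.3. *Let $P,Q,\varphi,x$ be as in Theorem 3.2. Assume that $P_n\to P$ and $Q_n\to Q$ weakly, and put $\delta_n=\beta(P_n,P)+\beta(Q_n,Q)$. Let $\varphi_n$ be a potential for an o.t.p. between $P_n$ and $Q_n$. If $x_n\to x$ and $y_n\in\partial\varphi_n(x_n)$, then $y_n\to H(x)$. Moreover,*
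$$\|y_n-H(x)\|=O(\|x_n-x\|+\varepsilon_n)$$
*for each of the following choices:*

(a) *$\varepsilon_n=\delta_n^{1/(p+2)}$, if $P$ and $Q$ have bounded supports;*

(b) *$\varepsilon_n=\delta_n^{1/(p+2+p/q)}$, if $P$ and $Q$ have finite moments of order $q>0$;*

(c) *$\varepsilon_n=[\mathrm{TV}(P_n,P)+\mathrm{TV}(Q_n,Q)]^{1/p}$, without further assumptions.*

*Proof.* Apply Theorem 3.2 to $(P',Q')=(P_n,Q_n)$, noting that $D_{t^2/R}\le R\delta_n/t^2$. For fixed $t\le c$, choose $R\ge1/c$ with $\tau(R)\le ct^p/2$. Then (4) holds for all large $n$, which proves the convergence.

For the rates, take $t=C(\|x_n-x\|+\varepsilon_n)$ with a large constant $C\ge1/c$. If this number is zero, use arbitrarily small positive $t$ instead. If it exceeds $c$ and $n$ is large, the convergence already gives $\|y_n-H(x)\|<t$. It remains to check (4) when $0<t\le c$.

In case (a), fix $R\ge1/c$ with $\tau(R)=0$. Then (4) follows from $R\delta_n\le ct^{p+2}$.

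In case (b), take $R=C_0t^{-p/q}$. By Markov's inequality, $C_0\ge1/c$ can be chosen so that $\tau(R)\le ct^p/2$. Then (4) follows from $2C_0\delta_n\le ct^{p+2+p/q}$.

In case (c), $D_{t^2/R}\le\varepsilon_n^p$ for every $R$. Taking $R$ large, (4) follows from $2\varepsilon_n^p\le ct^p$.

In each case the required inequality holds if $C$ is large enough. ∎

THEOREM 3.4. *Let $P\ll\lambda_p$, and let $H$ be the optimal map from $P$ to $Q$. Let $(X_n,Y_n)$ be an o.t.p. between $P_n$ and $Q_n$, where $P_n\to P$ and $Q_n\to Q$ weakly, and suppose that $X_n\to X$ a.s. Then $Y_n\to H(X)$ a.s. In each of the cases* (a), (b), (c) *of Corollary 3.3,*
$$\|Y_n-H(X)\|=O(\|X_n-X\|+\varepsilon_n)\qquad\text{a.s.}$$

*Proof.* The law of $X$ is $P$, so $X$ is a.s. regular by Proposition 2.3. Also, a.s., $Y_n\in\partial\varphi_n(X_n)$ for every $n$. Apply Corollary 3.3 to each realization. ∎

*Remark* 3.5. For $p=1$ one may take $\varepsilon_n=\delta_n^{1/2}$, without moment conditions. In the proof of Theorem 3.2 suppose, by symmetry, that $y'\ge H(x)+t$. Let $F$ rise linearly from $0$ to $1$ on $[x+a/4,x+3a/4]$, and let $G$ do so on $[H(x)+t/2,H(x)+t]$. Extend both by $0$ to the left and $1$ to the right.

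Monotonicity and (R1) give $F(z)\le G(y)$ on $\partial\varphi'$ and $F(z)\ge G(y)$ on $\partial\varphi$. On $\partial\varphi$ the difference equals $1$ when $z\in B(x+a,a/4)$. Hence $\kappa a\le D_{a/2}\le2D_1/a$, that is, $t=O(D_1^{1/2})$.

## 4. OPTIMALITY OF THE EXPONENT

Throughout this section $I=[0,1]^p$. We first record what a local perturbation can do.

EXAMPLE 4.1. Let $P=Q$ be uniform on $I$, and let $B(z,t)\subset I$. The gradient of
$$\max\{\|x\|^2/2,\ \langle z,x\rangle-\|z\|^2/2+t^2/2\}$$
equals $z$ on $B(z,t)$ and is the identity a.e. elsewhere. It sends $P$ to a law $Q'$ with $\mathrm{TV}(Q,Q')=O(t^p)$ and $\beta(Q,Q')=O(t^{p+1})$. It differs from the identity by more than $t/2$ on the shell $t/2<\|x-z\|<t$.

Finitely many such shells cover the points of $I$ at distance at least $2t$ from its boundary. Listing the corresponding laws for $t=1/4,1/8,\dots$ gives a sequence $Q_n\to Q$. Thus, in every dimension, the exponent $1/p$ in (c) is optimal, and no exponent larger than $1/(p+1)$ is possible in (a).

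To gain one more power of $t$, we construct a network in which a small displacement of two distant atoms changes the optimal map on any one prescribed block.

Let $p\ge3$. Fix $\gamma\in(0,1/8)$ and an integer $n\ge1/\gamma$, and put
$$a=\tfrac12-2\gamma,\qquad h=\tfrac12-\gamma,\qquad N=\gamma n,\qquad\theta=a/M,$$
where the integer $M$, depending only on $\gamma$, is so large that $\theta\le\gamma^2/4$.

We describe one *layer*, omitting the last $p-3$ coordinates of a point when they vanish. Its *sites*, which are the possible destinations of mass, are

$$l_{jk}=(-h,j,k),\quad r_{jk}=(h,j,k)\qquad(0\le j,k\le n),$$
$$m^i_{jk}=(i\theta,j,k)\qquad(|i|\le M,\ 1\le j,k\le n).$$

We also write $m^{M+1}_{jk}=r_{jk}$. The source consists of *loads* of equal mass, each uniform on a slab or concentrated at a point. Every load has a *tail* and a *head*, as in the following table, where $1\le j,k\le n$ and $|i|\le M$.

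| Type | Load | Tail | Head |
|---|---|---|---|
| A | $m^i_{jk}+[-\theta/2,\theta/2]\times[-h,h]^{p-1}$ | $m^i_{jk}$ | $m^{i+1}_{jk}$ |
| B | $(-h,j,k)$ | $l_{jk}$ | $m^{-M}_{jk}$ |
| C | $(h,j-\frac12,k)$ | $r_{jk}$ | $r_{j-1,k}$ |
| C | $(-h,j,k-\frac12)$ | $l_{j,k-1}$ | $l_{jk}$ |
| D | $(h,-N,k-\frac12)$ | $r_{0k}$ | $r_{0,k-1}$ |
| D | $(-h,j-\frac12,-N)$ | $l_{j-1,0}$ | $l_{j0}$ |
| D | $(0,-N,-N)$ | $r_{00}$ | $l_{00}$ |

The *block* $(j,k)$ is the union of the $2M+1$ slabs with these indices. Regarding each load as an arrow from its tail to its head, we associate with this block the *circuit*

$$l_{jk}\to m^{-M}_{jk}\to\dots\to m^M_{jk}\to r_{jk}\to\dots\to r_{0k}\to\dots\to r_{00}\to l_{00}\to\dots\to l_{j0}\to\dots\to l_{jk}.$$

The *network* consists of the translates of the layer by the integer vectors $(i_1,0,0,i_4,\dots,i_p)$ with $1\le i_1,i_4,\dots,i_p\le n$. It has $n^p$ blocks and lies in the box $[-N,n+1]^p$.

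In the *resting assignment*, every load goes to its tail. For a block $J$, the *$J$-assignment* sends the loads of the circuit of $J$ to their heads and all other loads to their tails. Since the circuit is closed, every site receives the same mass under both assignments.

LEMMA 4.2. *The resting assignment sends every point of every load to a nearest site. For each block $J$ there are functions*
$$c_y(x)=\|x-y^J\|^2-b_y,\qquad |b_y|\le1,$$
*indexed by the sites $y$, such that the $J$-assignment sends every point $x$ of every load to a site minimizing $c_y(x)$. Here $y^J=y$ except for two sites. These receive at most three loads in all, and are moved inside the box by at most $1/(8n)$. At every point of every load the minimum is at most $2N^2+p+1$.*

*Proof.* Call $\|x-y\|^2-\|x-\text{tail}\|^2$ the *excess* of the site $y$ at a point $x$ of a load.

Consider first a load other than the corner load in the last row of the table. Each coordinate of the tail is a value nearest to that of $x$ among the corresponding coordinates of all sites. So the excess is a sum of nonnegative terms, one for each coordinate. A coordinate other than the first contributes at least $2\gamma$ unless it is a nearest value. A first coordinate belonging to a different translate contributes at least $\min\{4\gamma^2,9\gamma^2-3\gamma\theta\}=4\gamma^2$.

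At the corner load, the head has excess $0$. The remaining sites with $y_2=y_3=0$, apart from the tail, have excess at least $2\gamma$, and all other sites have excess at least $2N+1-h^2$.

This proves the first assertion. Call the sites of a layer with lower indices $j,k$ its *line* $(j,k)$. We have also shown that the sites with excess less than $3\gamma^2$ belong to the layer of the load and are among:

- the sites of line $(j,k)$, for types A and B;
- the sites of the two lines containing the tail and the head, for type C;
- the tail and the head, for type D.

By translation, assume that $J$ is the block $(j_0,k_0)$ of the layer described above. Put
$$V=\gamma^2+2a\theta+\gamma\theta/2\le\tfrac54\gamma^2,\qquad \eta=\frac V{2N+1}\le\frac1{8n}.$$

We call $b_y$ the *price* of $y$. In the layer of $J$:

- the sites $r_{jk_0}$, $j\ge1$, have price $V$;
- the sites $l_{j_0k}$, $k\ge1$, have price $-V$;
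- the site $m^i_{j_0k_0}$, $|i|\le M$, has price $2i\theta^2-\gamma\theta/2$;
- on every other line with $j,k\ge1$, each $m^i_{jk}$, $|i|\le M$, has the mean of the prices of $l_{jk}$ and $r_{jk}$.

The two exceptional sites are $r=r_{0k_0}$ and $l=l_{j_00}$, for which we set

$$c_r(x)=\|x-r\|^2-2\eta(x_2+N),\qquad c_l(x)=\|x-l\|^2+2\eta(x_3+N).$$

These functions have the required form, with $r^J=r+(0,\eta,0)$, $l^J=l-(0,0,\eta)$ and constants $\eta^2\pm2\eta N$. All remaining sites of the network have price $0$.

Every point of a load satisfies $x_2=-N$ or $x_2\ge1/2$. At $x_2=-N$ the site $r$ acts as an unmoved site of price $0$, and at $x_2=1/2$ as an unmoved site of price $V$. For $x_2>1/2$ it is neither the tail nor the head, and it can be disregarded because
$$c_r(x)-c_{r_{1k_0}}(x)=(1-\eta)(2x_2-1)>0.$$
Likewise, $l$ acts with price $0$ at $x_3=-N$ and with price $-V$ at $x_3=1/2$. For $x_3>1/2$ it is neither the tail nor the head, and
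$$c_l(x)-c_{l_{j_01}}(x)=(1+\eta)(2x_3-1)>0.$$

At each point of a load we may therefore treat all relevant sites as unmoved, with prices in $[-V,V]$. Evaluation at the tail gives the asserted bound on the minimum. Since $2V<3\gamma^2$, only the sites in the first list above can be minimizers.

We next minimize $(x_1-y_1)^2-b_y$ over a single line with $j,k\ge1$.

Suppose that $(j,k)\ne(j_0,k_0)$. The sites $m^i$, $|i|\le M$, have a common price, which differs from those of the two end sites by at most $V/2<\gamma^2-\gamma\theta$. On a slab, the end sites have excess at least $\gamma^2-\gamma\theta$, so the tail is a minimizer. At $x_1=\pm h$ the corresponding end site is a minimizer, since $V/2<\gamma^2$ and $V<4h^2$.

On line $(j_0,k_0)$, consider consecutive sites with first coordinates $\xi<\xi'$ and prices $b,b'$. The second is strictly preferred exactly when
$$x_1>\frac{\xi+\xi'}2-\frac{b'-b}{2(\xi'-\xi)} .$$
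For $(l_{j_0k_0},m^{-M})$ we have $b'-b=\gamma^2$, and the threshold is $-h$. For $(m^i,m^{i+1})$ we have $b'-b=2\theta^2$ if $i<M$ and $b'-b=\gamma^2+\gamma\theta$ if $i=M$. In both cases the threshold is $(i-\frac12)\theta$.

These thresholds increase along the line. Hence $m^{i+1}$ is a minimizer on the $i$th slab, both $l_{j_0k_0}$ and $m^{-M}$ are minimizers at $x_1=-h$, and $r_{j_0k_0}$ is a minimizer at $x_1=h$. This settles types A and B.

At a load of type C, we have just seen that the best site on each of the two lines is the tail or the head. This is also clear on a line with $j=0$ or $k=0$, which has only two sites. Finally, at every load of type C or D the tail and the head are equidistant and act with equal prices. Both are therefore minimizers. ∎

Let $\mathscr X$ be the set of pairs $(P,Q)$ of probability measures on $I$ with $P\ll\lambda_p$, endowed with the complete metric $\mathrm{TV}(P,P')+\beta(Q,Q')$. Each such pair has a potential which is finite on $\mathbb R^p$: replace any potential $\varphi$ by $\sup_{y\in I}\{\langle\cdot,y\rangle-\varphi^*(y)\}$. We fix one and write $H_{P,Q}$ for its gradient, which is defined $\lambda_p$-a.e.

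THEOREM 4.3. *Let $p\ge3$, and let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\psi(\delta)=o(\delta^{1/(p+2)})$ as $\delta\to0$. For every $(P,Q)$ in a dense $G_\delta$ subset of $\mathscr X$, there are probability measures $Q_n\ne Q$ on $I$, converging weakly to $Q$, such that*

$$\limsup_n\frac{\|H_{P,Q_n}(x)-H_{P,Q}(x)\|}{\psi(\beta(Q_n,Q))}=\infty\qquad\text{for }P\text{-a.e. }x.\tag{5}$$

*Proof.* For $k\ge1$, let $U_k$ consist of the pairs $(P,Q)$ for which there are $\delta\in(0,1/k)$ and finitely many laws $Q'_i$ on $I$ such that $\beta(Q'_i,Q)<\delta$ and

$$P\Big\{\max_i\|H_{P,Q'_i}-H_{P,Q}\|>k\psi(\delta)\Big\}>1-2^{-k}.\tag{6}$$

If $(P,Q)\in\bigcap_kU_k$, list these finite families one after another, omitting any law equal to $Q$. The resulting sequence converges to $Q$, and it satisfies (5) by the Borel–Cantelli lemma. By Baire's theorem, it is enough to prove that each $U_k$ is open and dense.

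*Openness.* Let $(P^\nu,Q^\nu)\to(P,Q)\in U_k$, and keep $\delta$ and the $Q'_i$ fixed. Corollary 3.3 and Proposition 2.3 give
$$H_{P^\nu,Q^\nu}\to H_{P,Q},\qquad H_{P^\nu,Q'_i}\to H_{P,Q'_i}\qquad P\text{-a.e.}$$
By Fatou's lemma and $\mathrm{TV}(P^\nu,P)\to0$, inequality (6) holds for $(P^\nu,Q^\nu)$ when $\nu$ is large. So does $\beta(Q'_i,Q^\nu)<\delta$.

*Density.* Fix $(P,Q)\in\mathscr X$ and $\varepsilon\in(0,1)$. Choose a finitely supported $Q_0$ on $I$ with $\beta(Q,Q_0)<\varepsilon$. The pair $(P,Q_0)$ has a potential $\varphi_0$ which is a maximum of finitely many affine functions with slopes in $I$. Its gradient is locally constant outside finitely many hyperplanes.

We can therefore find pairwise disjoint closed cubes $C_1,\dots,C_q\subset I$, with $\nabla\varphi_0$ equal to a constant $z_\alpha$ on $C_\alpha$, and a mixture $P_0$ of the uniform laws on these cubes, with weights $w_\alpha>0$, such that $\mathrm{TV}(P,P_0)<\varepsilon$. Let $d>0$ be a lower bound for the sides of the cubes and for their mutual distances.

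Place a copy of the network in each $C_\alpha$ by means of the homothety which maps $[-N,n+1]^p$ onto $C_\alpha$. Its ratio lies in $[d/(2n),1/n]$. Give the loads in $C_\alpha$ equal masses with sum $w_\alpha$. Call the resulting probability $P_1$, and let $\mu=P_1^a$ be the part carried by the slabs.

A layer has $(2M+1)n^2$ slabs and at most $6n^2$ point loads, and $M\ge\gamma^{-2}$. Thus $\mu(C_\alpha)\ge(1-3\gamma^2)w_\alpha$. Moreover, $\mu$ has constant density on the blocks in $C_\alpha$, and these fill at least the fraction $[(1-4\gamma)/(1+2\gamma)]^p$ of its volume. We can thus fix $\gamma$, independently of $n$, so that $2\gamma^2<d^2$ and

$$\mu(I)>1-2^{-k},\qquad \mathrm{TV}(\tilde P,P_0)<\varepsilon\ \text{ for every probability }\tilde P\ge\mu.\tag{7}$$

Let $J$ be a block in one of the cubes. In that cube use the functions $c_y$ of Lemma 4.2, rescaled by the homothety. For the sites of the other cubes put $c_y(x)=\|x-y\|^2$. At a point of a load, the minimum of $c_y$ over the sites of its own cube is at most $2\gamma^2+(p+1)n^{-2}$. Every site of another cube has $c_y\ge d^2-n^{-2}$. For large $n$, the assignments are therefore still minimizing when the sites of all cubes compete. The same holds for the resting assignment and the functions $\|x-y\|^2$.

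Define the convex functions
$$g(x)=\tfrac12\max_y\{\|x\|^2-\|x-y\|^2\},\qquad g_J(x)=\tfrac12\max_y\{\|x\|^2-c_y(x)\}.$$
Send each load in $C_\alpha$ to $(1-\varepsilon)z_\alpha+\varepsilon y$, where $y$ is its tail. This is an o.t.p. from $P_1$ to a law $Q_1$ on $I$, with potential $(1-\varepsilon)\varphi_0+\varepsilon g$.

Alternatively, send it to $(1-\varepsilon)z_\alpha+\varepsilon y^J$, where $y$ is its head if it belongs to the circuit of $J$, and its tail otherwise. This is an o.t.p. from $P_1$ to a law $Q_J$ on $I$, with potential $(1-\varepsilon)\varphi_0+\varepsilon g_J$.

Each site receives the same mass in both assignments, and each load has mass at most $n^{-p}$. So $Q_J$ is obtained from $Q_1$ by moving a mass of at most $3n^{-p}$ through a distance of at most $1/(8n^2)$. Hence

$$\beta(Q_J,Q_1)<\delta:=n^{-p-2}.$$

On the other hand, almost everywhere on $J$ the two destinations are at least $\varepsilon\theta d/(2n)$ apart. Since $\varepsilon\theta d$ does not depend on $n$, the hypothesis on $\psi$ allows us to fix $n$ so large that

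$$\delta<1/k,\qquad k\psi(\delta)<\varepsilon\theta d/(2n).\tag{8}$$

It remains to remove the atoms of $P_1$. Let $P^\nu$ be obtained by spreading each point load, located at $z$, uniformly over $I\cap B(z,1/\nu)$. Then $P^\nu\ll\lambda_p$, $P^\nu\ge\mu$, and $P^\nu\to P_1$ weakly.

Corollary 3.3 does not require the limit source to be absolutely continuous. Together with Proposition 2.3, it shows that $H_{P^\nu,Q_1}$ and the finitely many maps $H_{P^\nu,Q_J}$ converge $\mu$-a.e. to the destinations described above. By (7), (8) and Fatou's lemma, $(P^\nu,Q_1)\in U_k$ for large $\nu$.

Finally, $\mathrm{TV}(P^\nu,P)<2\varepsilon$ by (7). The law $Q_1$ is within $\beta$-distance $\varepsilon\sqrt p$ of the image of $P_0$ under $\nabla\varphi_0$, and this image is within $\varepsilon$ of $Q_0$. Thus $\beta(Q_1,Q)\le(2+\sqrt p)\varepsilon$, and $U_k$ is dense. ∎

## 5. A RATE OF CONSISTENCY FOR EMPIRICAL PLANS

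Now let $P_n$ and $Q_n$ be the empirical measures of the first $n$ terms of two sequences of independent r.v.'s with laws $P$ and $Q$, respectively. Corollary 3.3 is deterministic, so it adds a rate to [3, Theorem 4.2] with a single exceptional event for all points. We do not claim that this rate is optimal for random samples.

THEOREM 5.1. *Let $p\ge3$, let $P$ and $Q$ have bounded supports, and assume that $P\ll\lambda_p$. Fix a potential $\varphi$ for $(P,Q)$ and put $H=\nabla\varphi$. With probability one, the following holds for every regular point $x$, and hence for $P$-a.e. $x$. If $(x_n,y_n)$ belongs to the support of an o.t.p. between $P_n$ and $Q_n$, and $x_n\to x$, then*
$$\|y_n-H(x)\|=O\big(\|x_n-x\|+n^{-1/(p(p+2))}\big).$$

*Proof.* For compactly supported laws and $p\ge3$, one has $E\,W_1(P_n,P)\le Cn^{-1/p}$ by [6, Theorem 1]. Changing one observation changes $\beta(P_n,P)$ by at most $1/n$. By the bounded differences inequality [14],
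$$\Pr\{\beta(P_n,P)>(C+1)n^{-1/p}\}\le\exp(-2n^{1-2/p}).$$
These bounds are summable, and the same argument applies to $Q_n$. Hence $\delta_n=O(n^{-1/p})$ a.s. The support of an o.t.p. lies in the subdifferential of its potential, which is closed. The result now follows from Corollary 3.3(a). ∎
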